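\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{assume}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{exm}{Example}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\KL}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\wt}{\operatorname{wt}}

\title{Fast misclassification rates via convexified loss:\\
the Bernstein condition as a computational threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
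Fast misclassification rates for PAC-Bayesian classifiers built on a convex loss are usually derived from a margin condition together with a Bernstein condition. We study what can be achieved in polynomial time under the margin condition alone, for linear and kernel classifiers with an arbitrary bounded design. For a class of losses that includes the hinge and the logistic loss, we give a polynomial-time procedure whose misclassification excess risk is bounded by the surrogate excess risk of any comparator plus $\log(n)/n$, up to a factor controlled by the norm of the comparator. Neither the dimension nor the spectrum of the design enters, whereas the usual route through the surrogate risk gives only $n^{-1/2}$. Conversely, if a conditional risk of the loss has several minimizers at a non-zero admissible noise level, then no polynomial-time procedure improves on the exponent $1/2$, provided that learning parity with noise is subexponentially hard. For semi-algebraic losses the best polynomial-time exponent is therefore either $1$ or $1/2$. It equals $1$ exactly when the margin condition implies a Bernstein condition with some exponent, however small.
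\end{abstract}

\section{Introduction and motivation}

PAC-Bayesian theory gives fast rates of classification for Gibbs posteriors built on the 0-1 loss \citep{catoni2007,alquier2024}. These posteriors are hard to compute, and so the 0-1 loss is replaced by a convex surrogate \citep{zhang2004,bartlett2006,alquier2016}. \citet{mai2024} obtained misclassification excess risk bounds of order $1/n$ for the resulting procedures, under a margin condition on the labels and a Bernstein condition on the surrogate risk. That work closes by suggesting that the second condition may not always be needed, and by asking how the two are related. Since a convex loss is adopted in order to make computation possible, we take the question to be the following. \emph{For which convex losses does the margin condition alone give a fast misclassification rate in polynomial time?}

We consider a random pair $(X,Y)$ with $Y\in\{-1,1\}$ and write $p(x)=\PP(Y=1\mid X=x)$. A classifier $\eta$ has misclassification risk $R_{0/1}(\eta)=\PP(Y\neq\eta(X))$. The smallest value $R^*_{0/1}$ is attained by the Bayes classifier $\eta^*={\rm sign}(2p-1)$, and we wish to bound
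$$
\E\, R_{0/1}(\hat\eta)-R^*_{0/1}
$$
for a classifier $\hat\eta$ computed from $n$ observations. The margin condition asks that $|2p(X)-1|\ge h$ for some $h>0$ \citep{massart2006}.

The standard argument first bounds the surrogate excess risk and then applies a comparison inequality of \citet{zhang2004} or \citet{bartlett2006}. Its first step is fast only when the design is restricted. One needs a small dimension or sparsity \citep{alquier2019,mai2024}, or decaying eigenvalues or entropy numbers \citep{steinwart2007,blanchard2008}. The exponential rates of \citet{koltchinskii2005} and \citet{cabannes2023} also need regularity beyond the margin condition. If we know only that $X$ and the parameter are bounded in Euclidean norm, the standard argument gives $n^{-1/2}$, even in a well-specified logistic model (see Remark \ref{rm_surrogate}). Algorithms designed for noisy halfspaces and generalized linear models do not improve on this rate \citep{kakade2011,chandrasekaran2025}. Moreover, \citet{diakonikolas2023} showed that $n^{-1/2}$ is a barrier for statistical query algorithms that learn large-margin halfspaces under random classification noise.

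We show that this barrier can be passed for the hinge loss, the logistic loss and many others, and we identify the losses for which it cannot. The main result is Theorem \ref{thm_main}, a dimension-free oracle inequality with remainder $\log(n)/n$ for a polynomial-time procedure. To the best of our knowledge, no polynomial-time rate faster than $n^{-1/2}$ had been published in this generality for the hinge or the logistic loss. The proof uses only slow rates. It applies them on nested subsets of the sample, chosen so that the noisy observations disappear much faster than the avoidable errors of the current classifier. Theorem \ref{thm_lower} is a converse, and Theorem \ref{thm_dichotomy} combines the two into an equivalence.

Section \ref{sc_main} contains the assumptions, the results and the procedure. Section \ref{sc_application} applies them to high-dimensional logistic regression and to kernel classification with the hinge loss. Section \ref{sc_conclusion} discusses what remains open, and the proofs are in Appendix \ref{sc_proof}.

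\section{Main result}
\label{sc_main}

\subsection{Framework}

We observe $n\ge4$ independent copies $(X_i,Y_i)$ of $(X,Y)$, where $X\in\mathbb{R}^d$ and $\|X\|\le1$ in Euclidean norm. The dimension $d$ is arbitrary. We use the classifiers $\eta_\theta(x)={\rm sign}\ip{\theta}{x}$ and put
$$
\Theta_B=\{\theta:\|\theta\|\le B\},\qquad \cE(\theta)=R_{0/1}(\eta_\theta)-R^*_{0/1}.
$$
For a loss $\phi$ and a score function $f$, let $R^\phi(f)=\E\,\phi(Yf(X))$, and let $R^\phi_*$ be the infimum of $R^\phi$ over all measurable $f$. The conditional risk and the conditional excess risk are
$$
\Gamma_\zeta(u)=\zeta\phi(u)+(1-\zeta)\phi(-u),\qquad
\Delta_\zeta(u)=\Gamma_\zeta(u)-\inf_{v\in\mathbb{R}}\Gamma_\zeta(v),\qquad \zeta\in[0,1].
$$
Note that $\Delta_{1-\zeta}(u)=\Delta_\zeta(-u)$. The surrogate excess risk of $\theta$ is
$$
\cE^\phi(\theta)=R^\phi(\ip{\theta}{\cdot})-R^\phi_*=\E\,\Delta_{p(X)}(\ip{\theta}{X}).
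$$
We say that the distribution is \emph{well specified by $\theta^*$} if $\cE^\phi(\theta^*)=0$. This is the case in which the comparison inequality can be applied relative to $\theta^*$, as is done in \citet{mai2024}. Our upper bounds do not require it.

The Kullback-Leibler divergence is denoted by $\KL$. The letter $C$ denotes a constant that depends only on $\phi$ and $h$ and may change from line to line. \emph{Polynomial time} means time polynomial in the size of the data, with a degree that depends only on $\phi$ and $h$. In particular, the degree may not depend on $\|\theta^*\|$. We assume throughout that $\phi$ can be evaluated on $[-B,B]$ to accuracy $\epsilon$ in time polynomial in $B/\epsilon$. Our procedure is described in exact arithmetic, and its tests leave enough slack for inverse-polynomial rounding.

\subsection{Main result}
\subsubsection{Assumptions}

We fix $h\in(0,1)$.

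\begin{assume}[Calibrated convex loss]
\label{as_loss}
The function $\phi:\mathbb{R}\to[0,\infty)$ is convex and has at most polynomial growth. It is differentiable at $0$, with $\phi'(0)<0$.
\end{assume}

\begin{assume}[Margin condition]
\label{as_margin}
Almost surely, $|2p(X)-1|\ge h$.
\end{assume}

\begin{assume}[Identifiable scores]
\label{as_ident}
There are $K>0$ and $q\ge2$ such that, for all $\zeta\in[\frac{1+h}{2},1]$ and all $u,v\in\mathbb{R}$,
$$
(1-\zeta)\min\{|u-v|,1\}^q\le K(1+|u|+|v|)^q\,[\Delta_\zeta(u)+\Delta_\zeta(v)].
$$
\end{assume}

\begin{assume}[Hardness of learning parity with noise]
\label{as_lpn}
There are rational numbers $\tau\in(0,1/2)$ and $\beta\in(2/3,1)$ with the following property. Let $s$ be uniform in $\F_2^N$. Consider independent samples $(v,v\cdot s+e)$, with $v$ uniform in $\F_2^N$ and $e\sim{\rm Bernoulli}(\tau)$. No randomized algorithm running in time $2^{O(N^\beta)}$ distinguishes these samples from uniform ones with error probability tending to $0$ as $N\to\infty$.
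\end{assume}

For a convex loss, the condition at $0$ in Assumption \ref{as_loss} is equivalent to classification calibration \citep{bartlett2006}. By Lemma \ref{lm_calib}, it provides $\gamma,c_0\in(0,1]$, depending only on $\phi$ and $h$, such that
\begin{equation}
\label{eq_calib}
\Delta_\zeta(u)\ge c_0\qquad\text{whenever }\zeta\ge\tfrac{1+h}{2}\text{ and }u\le2\gamma.
\end{equation}

Apart from $\|X\|\le 1$, Assumption \ref{as_margin} is our only condition on the distribution. Unlike the version in \citet{mai2024}, it does not allow an atom of $p(X)$ at $1/2$. Assumption \ref{as_ident} concerns the loss alone, and it holds for the hinge and logistic losses (Example \ref{ex_hinge}). Assumption \ref{as_lpn} is used only for lower bounds. The best known algorithms for this problem take time $2^{\Theta(N/\log N)}$ \citep{blum2003}.

\begin{remark}
The Bernstein condition of \citet{mai2024}, namely $\|\theta-\theta^*\|^2\le K'[\cE^\phi(\theta)-\cE^\phi(\theta^*)]$, does restrict the design. For the logistic loss and an interior minimizer $\theta^*$, moving by $t$ along the $j$-th axis increases the risk by at most $t^2\,\E[\ip{e_j}{X}^2]/8$. Summing over $j$ gives $K'\ge8d$. Thus that condition cannot hold with a dimension-free constant.
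\end{remark}

\subsubsection{Main results}

If computation is ignored, no Bernstein condition on $\phi$ is needed. The following statement combines classical arguments of \citet{langford2002} and \citet{catoni2007}, and serves as our benchmark.

\begin{prop}
\label{prop_stat}
Let Assumptions \ref{as_loss} and \ref{as_margin} hold. Let $\hat\rho({\rm d}\theta)\propto\exp[-\frac h2\sum_{i}\ind\{Y_i\ne\eta_\theta(X_i)\}]\,\pi({\rm d}\theta)$, where $\pi=\mathcal N(0,\sigma^2I_d)$ and $\sigma^2=\gamma^2/(8\log n)$. Then
$$
\E\,\E_{\theta\sim\hat\rho}[\cE(\theta)]\le C\inf_{\theta\in\mathbb{R}^d}\left\{\cE^\phi(\theta)+\frac{(1+\|\theta\|^2)\log n}{n}\right\}.
$$
\end{prop}

Our main result obtains the same dependence on $n$ in polynomial time. For $B\ge2$, put
$$
\Psi_n(B)=\left(2+\min\left\{B,\frac{\log n}{\log B}\right\}\right)^{C\log B},
$$
and put $\Psi_n(B)=\Psi_n(2)$ for $B<2$. This function is nondecreasing in $B$. For every $\delta>0$ there is $C_\delta$ such that $C\log(2+x)\le C_\delta+\delta x$ for all $x\ge0$. Hence, for $B\ge 2$,
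\begin{equation}
\label{eq_psi}
\Psi_n(B)\le\min\left\{B^{C\log B},\ B^{C_\delta}n^{\delta}\right\}.
\end{equation}

\begin{theorem}
\label{thm_main}
Let $\phi$ satisfy Assumptions \ref{as_loss} and \ref{as_ident}. The procedure of Section \ref{sc_procedure} runs in polynomial time. For every $d$ and every distribution satisfying Assumption \ref{as_margin}, its output $\hat\theta$ satisfies
\begin{equation}
\label{eq_main}
\E\,[R_{0/1}(\eta_{\hat\theta})]-R^*_{0/1}\le\inf_{\theta\in\mathbb{R}^d}\Psi_n(\|\theta\|)\left\{\cE^\phi(\theta)+\frac{\log n}{n}\right\}.
\end{equation}
\end{theorem}

In a well-specified model the rate is thus $\log(n)/n$ when $\|\theta^*\|$ is bounded, and $n^{-1+o(1)}$ whenever $\|\theta^*\|=n^{o(1)}$. The exponent $q$ in Assumption \ref{as_ident} affects the constants and the running time, but not the power of $n$.

Assumption \ref{as_ident} fails when a conditional risk $\Gamma_\zeta$ with $\frac{1+h}{2}\le\zeta<1$ has several minimizers. In that case the conclusion fails too, for every efficient learner. Here a learner may be randomized, need not use $\phi$, and may output any classifier that can be evaluated in polynomial time.

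\begin{theorem}
\label{thm_lower}
Let Assumptions \ref{as_loss} and \ref{as_lpn} hold, and suppose that $\Gamma_\zeta$ has more than one minimizer for some $\zeta\in[\frac{1+h}{2},1)$. Fix $\delta>0$. Let $\mathcal D_n$ be the set of distributions in dimension $d\le n$ that satisfy Assumption \ref{as_margin} and are well specified by some $\theta^*$ with $\|\theta^*\|\le n^\delta$. Then no polynomial-time learner $\hat\eta$ satisfies
$$
\sup_{\PP\in\mathcal D_n}\left\{\E\,[R_{0/1}(\hat\eta)]-R^*_{0/1}\right\}\le n^{-1/2-\delta}\qquad\text{for all large }n.
$$
\end{theorem}

\begin{remark}
The exponent $1/2$ is attained. Minimizing the empirical $\phi$-risk over a ball $\Theta_B\ni\theta^*$, with $B\ge2$, gives the bound $B^Cn^{-1/2}$, by the usual Rademacher bound and \eqref{eq_calib}. The hard distributions in Theorem \ref{thm_lower} have random classification noise and a rare negative region, as in \citet{diakonikolas2023}. The additional requirement here is that the absolute values of all scores lie in a prescribed interval, however short, so that the distribution is exactly well specified for $\phi$.
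\end{remark}

The two theorems together cover all semi-algebraic losses, and in particular all losses made of finitely many polynomial pieces.

\begin{theorem}
\label{thm_dichotomy}
Let $\phi$ be semi-algebraic, and let Assumptions \ref{as_loss} and \ref{as_lpn} hold. Consider all distributions that satisfy Assumption \ref{as_margin}, and write $B^*=\max\{2,\|\theta^*\|\}$ when the distribution is well specified by $\theta^*$. The following statements are equivalent.
\begin{enumerate}
\item[(i)] For every $\zeta\in[\frac{1+h}{2},1)$, the function $\Gamma_\zeta$ has a unique minimizer.
\item[(ii)] The margin condition implies a Bernstein condition with some exponent. That is, for every $B>0$ there are $K'>0$ and $\kappa\in(0,1]$ such that, for all these distributions,
$$
\E\left[\big(\phi(Yf(X))-\phi(Yf^*(X))\big)^2\right]\le K'\,[R^\phi(f)-R^\phi_*]^\kappa
$$
whenever $f$ and $f^*$ take values in $[-B,B]$ and $R^\phi(f^*)=R^\phi_*$.
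\item[(iii)] Some polynomial-time learner has, for every $\delta>0$, misclassification excess risk at most $(B^*)^{C_\delta}n^{-1+\delta}$ on all well-specified distributions.
\item[(iv)] Some polynomial-time learner has, for some $\delta>0$ and some $C$, misclassification excess risk at most $(B^*)^{C}n^{-1/2-\delta}$ on all well-specified distributions.
\end{enumerate}
Assumption \ref{as_lpn} is needed only for the implication from (iv) to (i).
\end{theorem}

In this setting, then, the Bernstein condition plays no statistical role for the misclassification risk (Proposition \ref{prop_stat}). It decides whether the fast rate can be reached efficiently.

\subsubsection{The procedure}
\label{sc_procedure}

We first define an estimator $\hat\theta_{m,B}$ that uses the first $m\le n$ observations and a radius $B\in[2,2n]$. Write $[m]=\{1,\dots,m\}$. The parameters are
$$
\alpha=\frac{\gamma^2}{10B^2},\qquad M=B^{C_1}\log n,\qquad L=\lceil q\log t\rceil,\qquad
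t=\begin{cases}B^2&\text{if }B^4<\log n,\\ 2+\frac{\log n}{\log B}&\text{otherwise.}\end{cases}
$$
The constant $C_1\ge1$, and the constant $C_2\ge1$ below, depend only on $\phi$ and $h$ and are fixed in the proof. For $T\subseteq[m]$, let
$$
\Phi_T(\theta)=\sum_{i\in T}\phi(Y_i\ip{\theta}{X_i}).
$$
By convexity and polynomial growth, $\phi$ and its subgradients are bounded by $B^C$ on $[-B,B]$. We let $G=nB^C$ bound every $\Phi_T$, and the norms of its subgradients, on $\Theta_B$.

A \emph{signed sum of length $k$ from $I\subseteq[m]$} is a vector $V=\pm X_{i_1}\pm\dots\pm X_{i_k}$ with $i_1,\dots,i_k\in I$, repetitions being allowed. We put
$$
T[V]=\{j\in T:|\ip{V}{X_j}|\ge2\}.
$$
For any vector $v$, the perceptron algorithm finds a signed sum $V$ from $I$, of length at most $\|v\|^2$, with $|\ip{v-V}{X_j}|\le1$ for all $j\in I$ (Lemma \ref{lm_perceptron}). We call $V$ the \emph{rounding of $v$ on $I$}.

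Start from $\theta=0$ and repeat the following steps.
\begin{enumerate}
\item \emph{Build a tree of subsets of $[m]$.} Let $E=\{i\in[m]:Y_i\ip{\theta}{X_i}\le\gamma\}$ be the set of margin errors. For $T\subseteq[m]$, put
$$
n_T=|E\cap T|+M,\qquad \mu_T=B^{C_2}M^{1/q}n_T^{1-1/q},\qquad
Q_T=\Big(I_d+\frac1{\mu_T}\sum_{i\in E\cap T}X_iX_i^\top\Big)^{-1}.
$$
The root is $[m]$ and has depth $0$. A node $T$ of depth less than $L$ has one child for each $a\in E\cap T$. This child is $T[V]$, where $V$ is the rounding of $3Q_TX_a/\alpha$ on $E\cap T$. If $B^4<\log n$, we add a last generation: each node $T$ of depth $L$ has the children $T[V]$, for all signed sums $V$ from $E\cap T$ of length at most $4/\alpha$.
\item \emph{Test every node.} Compute $\theta_T\in\Theta_B$ with $\Phi_T(\theta_T)\le\min_{\Theta_B}\Phi_T+1$. The node $T$ is \emph{violated} if
$$
\Phi_T(\theta)>\Phi_T(\theta_T)+8\sqrt{Mn_T}.
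$$
\item \emph{Stop or update.} If no node is violated, return $\hat\theta_{m,B}=\theta$. Otherwise take a violated node $T$ and a subgradient $\nabla$ of $\Phi_T$ at $\theta$, and replace $\theta$ by the projection of $\theta-\nabla/G^2$ onto $\Theta_B$.
\end{enumerate}
If more than $B^2G^2$ updates have been made, we stop and return the current $\theta$.

Finally, compute $\hat\theta_{m,B}$ for all powers of two $m\in[1,n/2]$ and $B\in[2,2n]$. The output $\hat\theta$ is drawn from the Gibbs posterior on this finite list, with weights proportional to $\exp[-\frac h2\sum_{i>n/2}\ind\{Y_i\ne\eta_\theta(X_i)\}]$.

\begin{remark}
The use of a convex loss on a well-chosen part of the data to improve a classifier under Massart noise goes back to \citet{diakonikolas2019} and \citet{chen2020}. There the parts are defined by thresholding the current score. The new ingredient here is the tree. In one generation, the number of margin errors falls from $N$ to about $N^{1-1/q}$, while some child retains a fraction $\alpha$ of the avoidable errors. Only $O(\log\log n)$ generations are needed, and the branching numbers $n,\,n^{1-1/q},\,n^{(1-1/q)^2},\dots$ have a polynomial product.
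\end{remark}

\subsubsection*{Examples}

\begin{exm}[Hinge and logistic losses]
\label{ex_hinge}
Let $\zeta\in[\frac{1+h}{2},1)$. For $\phi(u)=(1-u)_+$, we have $\Delta_\zeta(u)\ge(2\zeta-1)(1-u)$ if $u\le1$, and $\Delta_\zeta(u)=(1-\zeta)(u-1)$ if $u\ge1$. Hence $\Delta_\zeta(u)\ge h(1-\zeta)|u-1|$.

For $\phi(u)=\log(1+e^{-u})$, let $u_\zeta=\log\frac{\zeta}{1-\zeta}$ be the minimizer of $\Gamma_\zeta$. Then $\Gamma_\zeta''(u)\ge\zeta(1-\zeta)e^{-|u-u_\zeta|}$, and so $\Delta_\zeta(u)\ge(1-\zeta)\min\{|u-u_\zeta|,1\}^2/(4e)$.

By the triangle inequality, both losses satisfy Assumption \ref{as_ident} with $q=2$, for every $h$.
\end{exm}

\begin{exm}[A sum of two hinge losses]
Let $\phi(u)=(1-u)_++(2-u)_+$. Then $\Gamma_{2/3}$ is constant on $[1,2]$, while $\Gamma_\zeta$ has the unique minimizer $2$ for $2/3<\zeta<1$. By Theorem \ref{thm_dichotomy}, the best polynomial-time exponent is $1$ if $h>1/3$ and $1/2$ if $h\le1/3$. Proposition \ref{prop_stat} gives the exponent $1$ for every $h$.
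\end{exm}

\section{Application}
\label{sc_application}

\subsection{High-dimensional logistic regression}

Suppose that $p(x)=1/(1+e^{-\ip{\theta^*}{x}})$. The dimension may be much larger than $n$, the vector $\theta^*$ need not be sparse, and the covariance of $X$ may be singular.

\begin{cor}
\label{cor_logistic}
Under Assumption \ref{as_margin}, the procedure of Section \ref{sc_procedure} with the logistic loss satisfies
$$
\E\,[R_{0/1}(\eta_{\hat\theta})]-R^*_{0/1}\le\Psi_n(\|\theta^*\|)\,\frac{\log n}{n}.
$$
\end{cor}

\begin{remark}
\label{rm_surrogate}
This rate cannot be obtained by first bounding the surrogate excess risk. Let $k=\lceil\sqrt n\,\rceil$ and $X=(e_0+e_J)/\sqrt2$, with $J$ uniform on $[k]$. Let $\theta^*=ae_0+k^{-1/2}\sum_{j=1}^k\pm e_j$, where the constant $a$ is large enough for Assumption \ref{as_margin} to hold. Changing one sign changes the law of the sample by $O(n/k^2)=O(1)$ in Kullback-Leibler divergence, and each wrongly estimated sign costs a surrogate excess risk of order $k^{-2}$. By Assouad's lemma, every estimator has worst-case surrogate excess risk of order at least $n^{-1/2}$.
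\end{remark}

\subsection{Kernel classification with the hinge loss}

Let $\mathcal H$ be a separable reproducing kernel Hilbert space whose kernel satisfies $k(x,x)\le1$. The procedure uses the data only through inner products, so it can be run on the kernel matrix.

\begin{cor}
\label{cor_kernel}
Under Assumption \ref{as_margin}, the procedure with the hinge loss returns $\hat f\in\mathcal H$ such that
$$
\E\,[R_{0/1}({\rm sign}\,\hat f)]-R^*_{0/1}\le\inf_{f\in\mathcal H}\Psi_n(\|f\|_{\mathcal H})\left\{R^\phi(f)-R^\phi_*+\frac{\log n}{n}\right\}.
$$
Suppose in addition that, for some $a>0$, we have $\inf_{\|f\|_{\mathcal H}\le B}R^\phi(f)-R^\phi_*\le B^{-a}$ for all $B\ge2$. Then for $n\ge2^a$ the right-hand side is at most $2n^{-1+C\log(2+a)/a}\log n$.
\end{cor}

\begin{remark}
The closest earlier result is Theorem 3.1 of \citet{blanchard2008}, an oracle inequality for the support vector machine under the same margin condition. It controls the hinge excess risk and has a better dependence on the norm. However, its remainder depends on the capacity of $\mathcal H$. For eigenvalues of order $j^{-b}$ it is $n^{-b/(b+1)}$, which approaches $n^{-1/2}$ as $b\downarrow1$, and this version also requires $p$ to stay away from $0$ and $1$. Corollary \ref{cor_kernel} needs neither condition. For every fixed $b>1$, it gives a faster misclassification rate once $a$ is large enough.
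\end{remark}

\section{Concluding discussions}
\label{sc_conclusion}

For the hinge and logistic losses, the margin condition alone yields a dimension-free fast oracle inequality in polynomial time. Among semi-algebraic losses, and under Assumption \ref{as_lpn}, this is possible exactly for those for which the margin condition implies a Bernstein condition with some exponent.

Our results have limitations. The factor $\Psi_n(B)$ is quasi-polynomial in $B$, whereas Proposition \ref{prop_stat} has the factor $B^2$, and we do not know whether a polynomial factor is achievable in polynomial time under Assumption \ref{as_ident}. The running time has a large degree, so the procedure is not meant for practical use. We also do not claim that the ordinary Gibbs posterior with the loss $\phi$ satisfies \eqref{eq_main}. Finally, it would be interesting to find the analogue of Theorem \ref{thm_dichotomy} under weaker low-noise conditions.

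\appendix
\section{Proofs}
\label{sc_proof}

The auxiliary lemmas are stated and proved at the end of the appendix. Notation introduced inside a proof is local to that proof.

\subsection{Proofs for Section \ref{sc_main}}

\begin{proof}[\bf Proof of Proposition \ref{prop_stat}]
Fix $\theta$ and apply Lemma \ref{lm_gibbs} with $\rho=\mathcal N(\theta,\sigma^2I_d)$, for which $\KL(\rho\|\pi)=4\|\theta\|^2\log(n)/\gamma^2$. If $\eta^*(x)\ip{\theta}{x}>2\gamma$, then a draw from $\rho$ disagrees with $\eta^*$ at $x$ with probability at most $e^{-2\gamma^2/\sigma^2}\le1/n$. By \eqref{eq_calib}, the remaining $x$ have probability at most $\cE^\phi(\theta)/c_0$. Hence $\int\cE\,{\rm d}\rho\le\cE^\phi(\theta)/c_0+1/n$, and the result follows.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm_main}]
Fix $m$ and $B$. Step 1 bounds the running time. Steps 2 to 5 show that
\begin{equation}
\label{eq_core}
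\E\,\cE(\hat\theta_{m,B})\le\Psi_n(B)\frac{\log n}{m}
\quad\text{if there is }\theta^\circ\in\Theta_B\text{ with }m\,\cE^\phi(\theta^\circ)\le\log n.
\end{equation}
Step 6 deduces \eqref{eq_main}. Since $B\ge2$, constant factors can be absorbed into $B^C$, and $B^C$ can be absorbed into $\Psi_n(B)$. In both cases of the definition of $t$, we have $2\le t\le(2+\min\{B,\log n/\log B\})^5$. Therefore
\begin{equation}
\label{eq_L}
L\le C\log B,\qquad \alpha^{-L}\le\Psi_n(B).
\end{equation}

\medskip\noindent\emph{Step 1: the size of the tree.}
This step holds for all data and every $\theta$. Let $T$ have depth less than $L$, and let $T'$ be its child associated with $a$. Every $j\in E\cap T'$ satisfies $|\ip{Q_TX_a}{X_j}|\ge\alpha/3$. Since $\lambda/(1+\lambda/\mu)^2\le\mu/4$ for all $\lambda\ge0$,
$$
\sum_{j\in E\cap T}\ip{Q_TX_a}{X_j}^2=X_a^\top Q_T\Big(\sum_{j\in E\cap T}X_jX_j^\top\Big)Q_TX_a\le\frac{\mu_T}{4}.
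$$
As $\mu_T\ge M$, it follows that
$$
n_{T'}\le M+\frac{9\mu_T}{4\alpha^2}\le\frac{4\mu_T}{\alpha^2}=M_*^{1/q}\,n_T^{1-1/q},
\qquad M_*:=\Big(\frac{4B^{C_2}}{\alpha^2}\Big)^qM\le B^C\log n.
$$
At the root, $n_T\le nM_*$. By induction, every node $T$ of depth $k\le L$ satisfies
\begin{equation}
\label{eq_shrink}
n_T\le M_*\,n^{(1-1/q)^k},\qquad\text{and so}\qquad n_T\le M_*\,n^{1/t}\ \text{ if }k=L.
\end{equation}
A node of depth less than $L$ has at most $n_T$ children. Thus there are at most $(L+1)M_*^Ln^q$ nodes of depth at most $L$.

If $B^4\ge\log n$, then $\log M_*\le C\log B$ and $L\le Ct$, so $L\log M_*\le C\log n$. If $B^4<\log n$, then
$$
(L+B^2)\log(3M_*)\le C\sqrt{\log n}\,\log\log n\le C\log n.
$$
In this case a node of depth $L$ has at most $(2n_T+1)^{4/\alpha}\le(3M_*n^{1/B^2})^{40B^2/\gamma^2}\le n^C$ children. In both cases the tree has at most $n^C$ nodes.

Each $\theta_T$ is found by $O(B^2G^2)$ projected subgradient steps. Each rounding takes at most $9/\alpha^2$ perceptron steps, and there are at most $B^2G^2+1$ updates. Since $B\le2n$, the running time is polynomial.

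\medskip\noindent\emph{Step 2: a good event.}
Fix $\theta^\circ$ as in \eqref{eq_core}. Put $s_i=\eta^*(X_i)$, $\xi_i=\ind\{Y_i\ne s_i\}$ and $\nu_i=\min\{p(X_i),1-p(X_i)\}$. Given the covariates, the $\xi_i$ are independent Bernoulli variables with means $\nu_i$. Write
$$
\nu_T=\sum_{i\in T}\nu_i,\qquad D_T(\theta)=\sum_{i\in T}\Delta_{p(X_i)}(\ip{\theta}{X_i}).
$$
Let $\mathcal T$ be the family of all intersections of at most $L+1$ sets of the form $\{j\in[m]:|\ip{V}{X_j}|\ge2\}$, where $V$ is a signed sum from $[m]$ of length at most $9/\alpha^2$. We include $[m]$ itself. This family depends only on the covariates, and it contains every node of every tree that the procedure can build. By \eqref{eq_L}, $\log|\mathcal T|\le B^C\log n$, with $C$ independent of $C_1$ and $C_2$.

Let $r(u)=\min\{1,(1-u/\gamma)_+\}$, and consider the functions
$$
\chi^1_i(u)=\phi(-s_iu)-\phi(s_iu),\qquad \chi^2_i(u)=r(-s_iu)-r(s_iu),\qquad \chi^3_i(u)=\min\{|u-\ip{\theta^\circ}{X_i}|,1\}^q.
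$$
On $[-B,B]$ they are bounded by $B^C$ and are $B^C$-Lipschitz. Apply Lemma \ref{lm_dev} conditionally on the covariates, with $x=\log(6n|\mathcal T|)$, and take a union bound. If $C_1$ is large enough, then with probability at least $1-1/(2n)$,
\begin{equation}
\label{eq_dev}
\sup_{\theta\in\Theta_B}\Big|\sum_{i\in T}(\xi_i-\nu_i)\chi_i^k(\ip{\theta}{X_i})\Big|\le\sqrt{M\nu_T}+M
\qquad\text{for all }T\in\mathcal T,\ k\in\{1,2,3\}.
\end{equation}
Next, $D_{[m]}(\theta^\circ)$ is a sum of independent variables with values in $[0,B^C]$, and its mean is at most $\log n$. By the Chernoff bound, if $C_1$ is large enough, then with probability at least $1-1/(2n)$,
\begin{equation}
\label{eq_approx}
D_{[m]}(\theta^\circ)\le M.
\end{equation}
This fixes $C_1$. In Steps 3 and 4 we assume that \eqref{eq_dev} and \eqref{eq_approx} hold.

\medskip\noindent\emph{Step 3: what a test certifies.}
Let $\theta\in\Theta_B$ be the current point, let $g=\theta-\theta^\circ$, and let $T$ be a node. Put $w=\sqrt{Mn_T}$, so that $w\ge M\ge1$.

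For every $u$, one of $r(u)$ and $r(-u)$ equals $1$. Hence $(1-\nu_i)r(u)+\nu_ir(-u)\ge\nu_i$, and \eqref{eq_dev} with $k=2$ gives
$$
|E\cap T|\ge\sum_{i\in T}r(Y_i\ip{\theta}{X_i})\ge\nu_T-\sqrt{M\nu_T}-M\ge\frac{\nu_T}{2}-\frac{3M}{2}.
$$
Thus $\nu_T\le3n_T$, and the right-hand side of \eqref{eq_dev} is at most $3w$. With $k=1$, we obtain for all $\theta',\theta''\in\Theta_B$
\begin{equation}
\label{eq_compare}
\big|[\Phi_T(\theta')-\Phi_T(\theta'')]-[D_T(\theta')-D_T(\theta'')]\big|\le6w.
\end{equation}

Suppose first that $T$ is violated. By \eqref{eq_compare} and \eqref{eq_approx}, $\Phi_T(\theta^\circ)\le\Phi_T(\theta_T)+7w$. By convexity, every subgradient $\nabla$ of $\Phi_T$ at $\theta$ then satisfies
$$
\ip{\nabla}{\theta-\theta^\circ}\ge\Phi_T(\theta)-\Phi_T(\theta^\circ)\ge w\ge1.
$$
An update therefore decreases $\|\theta-\theta^\circ\|^2$ by at least $2/G^2-1/G^2=1/G^2$. There are at most $B^2G^2$ updates, and the procedure returns a point at which no node is violated.

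Suppose now that $T$ is not violated. Then $\Phi_T(\theta)\le\Phi_T(\theta^\circ)+9w$, and \eqref{eq_compare} and \eqref{eq_approx} give $D_T(\theta)\le16w$. If $i\in E$ and $\xi_i=0$, then $s_i\ip{\theta}{X_i}\le\gamma$. By \eqref{eq_calib}, the set $T$ contains at most $16w/c_0$ such indices. For the indices with $\xi_i=1$, we use \eqref{eq_dev} with $k=3$ and then Assumption \ref{as_ident}:
$$
\sum_{i\in T}\xi_i\min\{|\ip{g}{X_i}|,1\}^q\le3w+\sum_{i\in T}\nu_i\min\{|\ip{g}{X_i}|,1\}^q\le3w+K(3B)^q[D_T(\theta)+D_T(\theta^\circ)].
$$
Altogether, $\sum_{i\in E\cap T}\min\{|\ip{g}{X_i}|,1\}^q\le B^Cw$. Since $|\ip{g}{X_i}|\le2B$, H\"older's inequality yields
\begin{equation}
\label{eq_certificate}
\sum_{i\in E\cap T}\ip{g}{X_i}^2\le4B^2\,n_T^{1-2/q}(B^Cw)^{2/q}\le B^{C_2}M^{1/q}n_T^{1-1/q}=\mu_T.
\end{equation}
This fixes $C_2$.

\medskip\noindent\emph{Step 4: a point without violated nodes makes few avoidable errors.}
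Let $\theta=\hat\theta_{m,B}$, so that \eqref{eq_certificate} holds at every node. Define
$$
S=\{i\in E:\ Y_i=s_i,\ s_i\ip{\theta^\circ}{X_i}\ge2\gamma\}.
$$
For $i\in S$ we have $s_i\ip{g}{X_i}\le-\gamma$. We shall show that $|S|\le\Psi_n(B)\log n$, and we may assume that $S\neq\emptyset$.

Let $T$ be a node of depth less than $L$ with $S_T:=S\cap T\ne\emptyset$. By \eqref{eq_certificate},
$$
g^\top Q_T^{-1}g=\|g\|^2+\frac1{\mu_T}\sum_{i\in E\cap T}\ip{g}{X_i}^2\le4B^2+1\le5B^2.
$$
Put $z=\sum_{i\in S_T}s_iX_i$. The Cauchy-Schwarz inequality gives $\gamma^2|S_T|^2\le\ip{g}{z}^2\le5B^2\,z^\top Q_Tz$. Therefore
$$
\sum_{a,j\in S_T}|\ip{Q_TX_a}{X_j}|\ge z^\top Q_Tz\ge2\alpha|S_T|^2.
$$
So there is $a\in S_T$ with $\sum_{j\in S_T}|\ip{Q_TX_a}{X_j}|\ge2\alpha|S_T|$. Each term is at most $1$, and hence at least $\alpha|S_T|$ terms are at least $\alpha$. For the corresponding $j$, the rounding $V$ of $3Q_TX_a/\alpha$ satisfies $|\ip{V}{X_j}|\ge2$. The child associated with $a$ thus contains at least $\alpha|S_T|$ points of $S$.

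Starting from the root, we obtain a node $T$ of depth $L$ with $|S\cap T|\ge\alpha^L|S|$. If $B^4\ge\log n$, then $n^{1/t}\le B$, and \eqref{eq_shrink} gives $|S\cap T|\le BM_*\le B^C\log n$.

If $B^4<\log n$, let $V$ be the rounding of $3g/\gamma$ on $E\cap T$. Its length is at most $36B^2/\gamma^2\le4/\alpha$, so $T'=T[V]$ is a node of the last generation. It contains $S\cap T$, and $|\ip{g}{X_j}|\ge\gamma/3$ for every $j\in E\cap T'$. Applying \eqref{eq_certificate} to $T'$ gives $n_{T'}\le M+9\mu_{T'}/\gamma^2\le10\mu_{T'}/\gamma^2$. By the definition of $\mu_{T'}$, this means that $n_{T'}\le(10B^{C_2}/\gamma^2)^qM$. Again $|S\cap T|\le B^C\log n$.

In both cases, $|S|\le\Psi_n(B)\log n$ by \eqref{eq_L}. By \eqref{eq_calib} and \eqref{eq_approx}, at most $M/c_0$ indices satisfy $s_i\ip{\theta^\circ}{X_i}<2\gamma$. Consequently, on the good event,
$$
U:=\#\{i\in[m]:Y_i=s_i,\ s_i\ip{\hat\theta_{m,B}}{X_i}\le\gamma\}\le\Psi_n(B)\log n.
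$$
The good event fails with probability at most $1/n$, and always $U\le n$. Hence $\E\,U\le\Psi_n(B)\log n$, after enlarging the constant in $\Psi_n$.

\medskip\noindent\emph{Step 5: from the sample to the risk.}
We use the PAC-Bayesian margin argument of \citet{langford2002}. For $\vartheta\in\mathbb{R}^d$, let
$$
\ell_i(\vartheta)=\ind\{Y_i=s_i,\ s_i\ip{\vartheta}{X_i}\le\gamma/2\},\qquad \bar\ell(\vartheta)=\E\,\ell_1(\vartheta).
$$
Since $\E\,e^{-\ell_i}\le1-\bar\ell/2\le e^{-\bar\ell/2}$, we have $\E\exp(m\bar\ell/2-\sum_{i\le m}\ell_i)\le1$ for every $\vartheta$. Take $\sigma^2=\gamma^2/(8\log n)$, $\pi=\mathcal N(0,\sigma^2I_d)$ and $\rho=\mathcal N(\hat\theta_{m,B},\sigma^2I_d)$. Integrating with respect to $\pi$, and using the Donsker-Varadhan formula and Jensen's inequality, we get
$$
\frac m2\,\E\int\bar\ell\,{\rm d}\rho\le\E\Big[\int\sum_{i\le m}\ell_i\,{\rm d}\rho+\KL(\rho\|\pi)\Big]\le\E\,U+1+\frac{4B^2\log n}{\gamma^2}.
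$$
For the last inequality, note that an index not counted in $U$ has $\int\ell_i\,{\rm d}\rho\le e^{-\gamma^2/(8\sigma^2)}=1/n$.

Suppose that the classifier given by $\hat\theta_{m,B}$ disagrees with $\eta^*$ at $x$. Then $\eta^*(x)\ip{\vartheta}{x}\le\gamma/2$ with $\rho$-probability at least $1/2$. Also, $Y=\eta^*(x)$ with conditional probability at least $1/2$. Hence $\cE(\hat\theta_{m,B})\le4\int\bar\ell\,{\rm d}\rho$, which proves \eqref{eq_core}.

\medskip\noindent\emph{Step 6: the choice of $m$ and $B$.}
Fix $\theta\in\mathbb{R}^d$. If $\|\theta\|>n$ or $\cE^\phi(\theta)>1$, the corresponding term in \eqref{eq_main} is at least $1$ and there is nothing to prove. Otherwise, let $B$ be the smallest power of two with $B\ge\max\{2,\|\theta\|\}$. Let $m$ be the largest power of two with $m\le n/2$ and $m\,\cE^\phi(\theta)\le\log n$. Then \eqref{eq_core} gives
$$
\E\,\cE(\hat\theta_{m,B})\le4\Psi_n(B)\left\{\cE^\phi(\theta)+\frac{\log n}{n}\right\}.
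$$
Replacing $B$ by $\|\theta\|$ only changes the constant in $\Psi_n$. There are $O(\log^2n)$ candidates, and they are independent of the observations with $i>n/2$. Apply Lemma \ref{lm_gibbs} conditionally on the candidates, with $\pi$ uniform and $\rho$ a Dirac mass. This gives $\E\,\cE(\hat\theta)\le2\,\E\,\cE(\hat\theta_{m,B})+C\log(n)/n$, and \eqref{eq_main} follows.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm_lower}]
We may assume that $\delta\le1$. Suppose that a polynomial-time learner with the stated guarantee exists. We use it to contradict Assumption \ref{as_lpn}. Two of the tools are known. The use of a Vandermonde code to turn dense noisy equations into local ones appears in \citet{jain2024}; see also \citet{bangachev2024}. The approximation of a conjunction by a Chebyshev polynomial is due to \citet{nisan1994}.

By convexity and \eqref{eq_calib}, there are rational numbers $0<u_0<u_1$ such that every point of $[u_0,u_1]$ minimizes $\Gamma_\zeta$. Then $-u_0$ minimizes $\Gamma_{1-\zeta}$. The equation $\Gamma_\zeta(u_0)=\Gamma_\zeta(u_1)$ determines $\zeta$ from four values of $\phi$, so the coins used below can be simulated with negligible error.

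Put $K_0=\zeta^2/(1-\zeta)^2-1>0$. Fix an integer $r$ with $(2-2\tau)^r\ge K_0+1$, and let $\F$ be the field with $2^r$ elements. For the dimension $N$ of Assumption \ref{as_lpn}, set
$$
\ell=\lceil N^\beta\rceil,\qquad k=\lceil N^{2/3}\rceil,\qquad b=\lceil N^{1/3}\rceil,\qquad \epsilon=|\F|^{-\ell},\qquad n=\lceil\epsilon^{-2/(1+\delta)}\rceil.
$$
All limits are taken as $N\to\infty$. Since $\beta>2/3$, we have $k\log\ell=o(\ell)$ and $b=o(\sqrt\ell)$. We write $\wt(z)$ for the number of non-zero coordinates of $z$.

\medskip\noindent\emph{Step 1: a well-specified distribution.}
Identify $\F^b$ with the extension field of degree $b$, and $\F^{kb}$ with the polynomials of degree less than $k$ over that field. For large $N$ the field has at least $\ell$ elements. Evaluation at $\ell$ distinct points gives $\F$-linear maps $A_1,\dots,A_\ell:\F^{kb}\to\F^b$, any $k$ of which have trivial common kernel. We regard the secret $s\in\F_2^N$ as an element of $\F^{kb}$ by appending zeros.

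Let $\Omega=(\F^b\times\F)^\ell$, with uniform measure $\mathsf U$. For $\omega=(a_j,a_j')_{j\le\ell}\in\Omega$, define $z(\omega)\in\F^\ell$ by $z_j=a_j\cdot A_js+a_j'$. The set $\Omega_0=\{\omega:z(\omega)=0\}$ has $\mathsf U(\Omega_0)=\epsilon$. Let $\PP_s$ be the law of $(\omega,Y)$ whose density with respect to $\mathsf U$ is
\begin{equation}
\label{eq_target}
\frac{\zeta}{Z}\ \text{ on }\{Y=1\},\qquad\frac{(1-\zeta)(1+K_0\ind_{\Omega_0}(\omega))}{Z}\ \text{ on }\{Y=-1\},\qquad Z=1+(1-\zeta)K_0\epsilon.
\end{equation}
Then $\PP_s(Y=1\mid\omega)$ equals $\zeta$ outside $\Omega_0$ and $1-\zeta$ on $\Omega_0$. So the margin condition holds.

Let $\bar u=(u_0+u_1)/2$, let $\mathsf T_D$ be the Chebyshev polynomial of degree $D$, and put
$$
P(w)=\bar u-(u_0+\bar u)\,\frac{\mathsf T_D(1+(1-w)/\ell)}{\mathsf T_D(1+1/\ell)}.
$$
We have $|\mathsf T_D|\le1$ on $[-1,1]$ and $\mathsf T_D(1+1/\ell)\ge1+D^2/\ell$. Hence there is $D=O(\sqrt\ell)$ such that $P(0)=-u_0$ and $P(w)\in[u_0,u_1]$ for $1\le w\le\ell$. By Newton's formula, $P(w)=\sum_{i\le D}p_i\binom wi$, where the finite differences $p_i$ satisfy $|p_i|\le2^iu_1$. Therefore
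$$
P(\wt z(\omega))=\sum_{J\subseteq[\ell],\ |J|\le D}p_{|J|}\prod_{j\in J}\ind\{z_j(\omega)\ne0\}.
$$
The term indexed by $J$ depends on $\omega$ only through $\omega_J=(a_j,a'_j)_{j\in J}$.

Let $H\le(\ell+1)^D$ be the number of these sets $J$. Take one coordinate for each possible pair $(J,\omega_J)$, and define
$$
x(\omega)=\frac1H\sum_{|J|\le D}e_{(J,\omega_J)},\qquad \theta^*_{(J,\omega_J)}=H\,p_{|J|}\prod_{j\in J}\ind\{z_j(\omega)\ne0\}.
$$
The map $x$ is injective, does not depend on $s$, and satisfies $\|x(\omega)\|\le1$. Moreover, $\ip{\theta^*}{x(\omega)}=P(\wt z(\omega))$ minimizes the conditional risk at every $\omega$. So $\cE^\phi(\theta^*)=0$ when $X=x(\omega)$. Finally,
$$
d\le H|\F|^{(b+1)D}=2^{o(\ell)},\qquad\|\theta^*\|\le\sqrt d\,H\,2^Du_1=2^{o(\ell)}.
$$
For large $N$, the law of $(x(\omega),Y)$ under $\PP_s$ thus belongs to $\mathcal D_n$, for every $s$.

\medskip\noindent\emph{Step 2: simulation without the secret.}
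Combine $r$ binary samples by means of a basis of $\F$ over $\F_2$, and append uniform coordinates. This gives a pair $(v,y)\in\F^{kb}\times\F$. In the null case the pair is uniform. In the parity case, $v$ is uniform and $y=v\cdot s+e$, where $e$ is independent of $v$ and $\PP(e=0)=(1-\tau)^r$. For $c\in\F$, put $\psi(c)=|\F|\,\PP(e=c)-1$. Then $|\psi|\le|\F|$, $\sum_c\psi(c)=0$ and $\psi(0)\ge K_0$.

We generate one pair $(\omega,Y)$ as follows. Draw $Y$ with $\PP(Y=1)=\zeta$, a uniform vector $t\in\F^\ell$, and a coin with success probability $K_0/\psi(0)$. If $Y=-1$, the coin succeeds and $\wt t\ge k$, take a fresh pair $(v,y)$ and draw $\omega$ uniformly among the solutions of
\begin{equation}
\label{eq_system}
\sum_jt_jA_j^\top a_j=v,\qquad\sum_jt_ja_j'=y.
\end{equation}
In all other cases, draw $\omega$ from $\mathsf U$. When $\wt t\ge k$, the linear map in \eqref{eq_system} is onto, because its transpose is injective.

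In the null case, $\omega$ is therefore uniform and independent of $Y$. In the parity case, \eqref{eq_system} gives $t\cdot z(\omega)=v\cdot s+y=e$, and the solution $\omega$ has density $1+\psi(t\cdot z(\omega))$. The average of $\psi(t\cdot z)$ over all $t\in\F^\ell$ is $\psi(0)\ind\{z=0\}$. Fewer than $(\ell|\F|)^k$ vectors $t$ have $\wt t<k$. Hence the density of $\omega$ given $Y=-1$ is
\begin{equation}
\label{eq_sim}
1+K_0\ind_{\Omega_0}-\Lambda,\qquad\text{where}\quad\sup_\omega|\Lambda(\omega)|\le\epsilon\,|\F|\,(\ell|\F|)^k=\epsilon^{1-o(1)}.
\end{equation}
Comparing with \eqref{eq_target}, the likelihood ratio of the simulated law to $\PP_s$ differs from $1$ by at most $\epsilon^{1-o(1)}$, uniformly. The $\chi^2$ divergence, and thus the Kullback-Leibler divergence, is at most $\epsilon^{2-o(1)}=o(1/n)$. By Pinsker's inequality, $n$ simulated pairs are within total variation distance $o(1)$ of $n$ draws from $\PP_s$.

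\medskip\noindent\emph{Step 3: the test.}
Run the learner on $n$ simulated pairs $(x(\omega),Y)$, and let $W=\{\omega:\hat\eta(x(\omega))=-1\}$. For a fresh simulated pair, consider
$$
\Delta=\PP(\omega\in W\mid Y=-1)-\PP(\omega\in W\mid Y=1).
$$
In the null case, $\Delta=0$. Under $\PP_s$, the excess risk of $\hat\eta$ is at least $(2\zeta-1)\,\mathsf U(W\triangle\Omega_0)/Z$, and its expectation is at most $n^{-1/2-\delta}=o(\epsilon)$. By Markov's inequality and Step 2, in the parity case we have $\mathsf U(W\triangle\Omega_0)\le\epsilon/2$ with probability $1-o(1)$. On this event, \eqref{eq_sim} gives for large $N$
$$
\Delta\ge\frac{K_0\epsilon}{2}-\frac{3\epsilon}{2}\,\epsilon^{1-o(1)}\ge\frac{K_0\epsilon}{3}.
$$
With $\epsilon^{-3}$ further simulated pairs, we estimate $\Delta$ with error less than $K_0\epsilon/6$, with probability $1-o(1)$. This distinguishes the two cases. The total time is $\epsilon^{-O(1)}=2^{O(N^\beta)}$, which contradicts Assumption \ref{as_lpn}.
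\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm_dichotomy}]
The function $\zeta\mapsto\inf_u\Gamma_\zeta(u)$ is concave and upper semicontinuous on $[0,1]$, hence continuous. So $(\zeta,u)\mapsto\Delta_\zeta(u)$ is continuous. It is semi-algebraic by the Tarski-Seidenberg theorem. We use two facts from \citet[Section 2.6]{bochnak1998}. First, a semi-algebraic function on a half-line has at most polynomial growth at infinity. Second, if $F_1,F_2\ge0$ are continuous semi-algebraic functions on a compact semi-algebraic set, and $F_1$ vanishes wherever $F_2$ does, then $F_1\le K'F_2^\kappa$ for some $K'>0$ and $\kappa\in(0,1]$. The second fact is the \L{}ojasiewicz inequality.

\medskip\noindent\emph{(i) implies (iii).}
By Theorem \ref{thm_main} and \eqref{eq_psi}, it suffices to verify Assumption \ref{as_ident}. For $t\ge1$, let
$$
F(t)=\inf\left\{\frac{\Delta_\zeta(u)+\Delta_\zeta(v)}{1-\zeta}:\ \tfrac{1+h}{2}\le\zeta<1,\ \ |u|,|v|\le t,\ \ v-u\ge1/t\right\}.
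$$
We claim that $F(t)>0$. If not, the ratio tends to $0$ along a sequence $(\zeta_j,u_j,v_j)$ that converges to some $(\zeta,u,v)$ with $u<v$. Both $u$ and $v$ then minimize $\Gamma_\zeta$, so $\zeta=1$ by (i). Thus $u$ minimizes $\phi$, and $u>0$. By convexity, for large $j$,
$$
\frac{\Delta_{\zeta_j}(v_j)}{1-\zeta_j}\ge\frac{\Gamma_{\zeta_j}(v_j)-\Gamma_{\zeta_j}(u)}{1-\zeta_j}\ge\phi(-v_j)-\phi(-u)\ge|\phi'(0)|(v_j-u).
$$
The right-hand side has a positive limit, which is a contradiction.

The function $1/F$ is therefore finite, nondecreasing and semi-algebraic. Hence $1/F(t)\le Kt^q$ for all $t\ge1$, for some $K>0$ and $q\ge2$. For $u\ne v$, the choice $t=(1+|u|+|v|)/\min\{|u-v|,1\}$ gives Assumption \ref{as_ident}.

\medskip\noindent\emph{(iii) implies (iv), and (iv) implies (i).}
The first implication is immediate. Suppose that (iv) holds, and let $\delta'=\delta/(C+1)$. When $\|\theta^*\|\le n^{\delta'}$ and $n$ is large, the excess risk is at most $n^{-1/2-\delta'}$. By Theorem \ref{thm_lower}, no $\Gamma_\zeta$ with $\frac{1+h}{2}\le\zeta<1$ has two minimizers. Each of them is coercive and so has one.

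\medskip\noindent\emph{(i) is equivalent to (ii).}
Suppose that (i) holds. On the set $\{\frac{1+h}{2}\le\zeta\le1,\ |u|,|v|\le B\}$, the function
$$
F_1=\zeta[\phi(u)-\phi(v)]^2+(1-\zeta)[\phi(-u)-\phi(-v)]^2
$$
vanishes wherever $F_2=\Delta_\zeta(u)+\Delta_\zeta(v)$ does. Indeed, $F_2=0$ forces $u=v$ if $\zeta<1$, and $\phi(u)=\phi(v)$ if $\zeta=1$. Hence $F_1\le K'F_2^\kappa$, and by symmetry the same holds for $\zeta\le\frac{1-h}{2}$. Take $\zeta=p(X)$, $u=f(X)$ and $v=f^*(X)$, and apply Jensen's inequality to obtain (ii).

Conversely, suppose that $0<u<v$ both minimize $\Gamma_\zeta$, where $\frac{1+h}{2}\le\zeta<1$. Take $p\equiv\zeta$, $f\equiv u$ and $f^*\equiv v$. The right-hand side in (ii) is zero. The left-hand side is positive, because $\phi(-v)>\phi(-u)$.
\end{proof}

\subsection{Proofs for Section \ref{sc_application} and auxiliary lemmas}

\begin{proof}[\bf Proof of Corollary \ref{cor_logistic}]
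Apply Theorem \ref{thm_main} and Example \ref{ex_hinge}, and note that $\cE^\phi(\theta^*)=0$.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor_kernel}]
Identify $x$ with $k(x,\cdot)$, and $\mathcal H$ with a closed subspace of $\ell_2$. All vectors computed by the procedure lie in the span of the data. The proof of Theorem \ref{thm_main} uses finite dimension only to define the Gaussian measures of Step 5. Replace these by the corresponding product measures on $\mathbb{R}^{\mathbb N}$. For each $x$, the series $\ip{\vartheta}{x}$ converges almost surely and has the same Gaussian law as before. The divergence is still $\|\hat\theta_{m,B}\|^2/(2\sigma^2)$. This proves the first claim. For the second, take $B=n^{1/a}$ and use $\Psi_n(B)\le(2+a)^{C\log(n)/a}$.
\end{proof}

\begin{lemma}
\label{lm_calib}
Under Assumption \ref{as_loss}, inequality \eqref{eq_calib} holds for some $\gamma,c_0\in(0,1]$.
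\end{lemma}
\begin{proof}
Let $a=-\phi'(0)$. Choose $\gamma\in(0,1]$ such that $|\phi(u)-\phi(0)+au|\le ah|u|/10$ for $|u|\le4\gamma$. For $\zeta\ge\frac{1+h}{2}$, we get $\Gamma_\zeta(2\gamma)-\Gamma_\zeta(4\gamma)\ge2\gamma ah-6\gamma ah/10\ge\gamma ah$. By convexity, $\Gamma_\zeta(u)\ge\Gamma_\zeta(2\gamma)$ for $u\le2\gamma$. Take $c_0=\min\{1,\gamma ah\}$.
\end{proof}

\begin{lemma}
\label{lm_perceptron}
For every vector $v$ and every $I\subseteq[m]$, one can compute in at most $\|v\|^2$ steps a signed sum $V$ from $I$, of length at most $\|v\|^2$, such that $|\ip{v-V}{X_j}|\le1$ for all $j\in I$.
\end{lemma}
\begin{proof}
This is the argument of \citet{novikoff1962}. Start from $V=0$. While some $j\in I$ has $|\ip{v-V}{X_j}|>1$, add ${\rm sign}(\ip{v-V}{X_j})X_j$ to $V$. Each step decreases $\|v-V\|^2$ by more than $2-\|X_j\|^2\ge1$.
\end{proof}

\begin{lemma}
\label{lm_dev}
Let $x_i$, $i\in T$, be finitely many fixed vectors with $\|x_i\|\le1$, and let $B\ge1$. Let $\xi_i$ be independent Bernoulli variables with means $\nu_i$, and put $\nu_T=\sum_i\nu_i$. Let the functions $\chi_i$ be bounded by $A$ and $A$-Lipschitz on $[-B,B]$. There is a universal constant $c$ such that, for every $x\ge1$, with probability at least $1-e^{-x}$,
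$$
Z:=\sup_{\theta\in\Theta_B}\Big|\sum_{i\in T}(\xi_i-\nu_i)\chi_i(\ip{\theta}{x_i})\Big|\le cAB\,(\sqrt{x\nu_T}+x).
$$
\end{lemma}
\begin{proof}
Let $\varepsilon_i$ be independent random signs. We symmetrize, and then apply the contraction inequality \citep[Theorem 4.12]{ledoux1991} to $\chi_i-\chi_i(0)$, conditionally on the $\xi_i$. This gives
$$
\E Z\le2\,\E\Big|\sum_i\varepsilon_i\xi_i\chi_i(0)\Big|+4AB\,\E\Big\|\sum_i\varepsilon_i\xi_ix_i\Big\|\le6AB\sqrt{\nu_T}.
$$
For each $\theta$, the summands are independent, centered and bounded by $A$, and their variances add up to at most $\sigma^2=A^2\nu_T$. Under these conditions, Talagrand's inequality in the form of \citet[Theorem 1.1]{klein2005} gives $Z\le2\,\E Z+c'(\sigma\sqrt x+Ax)$ with probability at least $1-e^{-x}$, where $c'$ is universal.
\end{proof}

\begin{lemma}
\label{lm_gibbs}
Let Assumption \ref{as_margin} hold and let $\pi$ be a prior. Given $N$ observations, let $\hat\rho({\rm d}\theta)\propto\exp[-\frac h2\sum_{i\le N}\ind\{Y_i\ne\eta_\theta(X_i)\}]\,\pi({\rm d}\theta)$. Then
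$$
\E\int\cE\,{\rm d}\hat\rho\le2\inf_\rho\left\{\int\cE\,{\rm d}\rho+\frac{2\KL(\rho\|\pi)}{hN}\right\}.
$$
\end{lemma}
\begin{proof}
This is the standard relative bound in expectation \citep{catoni2007,alquier2024}. Let
$$
Z_i(\theta)=\ind\{Y_i\ne\eta_\theta(X_i)\}-\ind\{Y_i\ne\eta^*(X_i)\}.
$$
Then $\E Z_i=\cE(\theta)$ and $\E Z_i^2\le\cE(\theta)/h$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$, we have $\E\,e^{-hZ_i/2}\le e^{-h\cE(\theta)/4}$. The Donsker-Varadhan formula and Jensen's inequality give
$$
\frac{hN}{4}\,\E\int\cE\,{\rm d}\hat\rho\le\E\Big[\frac h2\int\sum_iZ_i\,{\rm d}\hat\rho+\KL(\hat\rho\|\pi)\Big].
$$
The measure $\hat\rho$ minimizes the expression in brackets. Replace it by a fixed $\rho$ and take the expectation.
\end{proof}

\end{document}
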